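# A Short Proof of Convergence for Performance Bounded Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee about a learning agent is easier to trust when its proof is easy to check. The main theorem of Banerjee and Peng (2004) says that their algorithm ReDVaLeR converges in self-play to a chosen Nash equilibrium, in non-negative games of any size and with any number of players. We give a three-paragraph proof that uses no Lyapunov function, no comparison system and no case analysis, and that yields an explicit exponential rate. The printed statement needs one correction: it can fail for an agent whose equilibrium payoff is exactly zero, as we show in a $2\times2$ game. We prove it for every other agent. Adding a positive constant to the payoffs removes the exception in all games.

## Introduction

Whoever hands decisions over to an adaptive agent will want to know where its behavior settles, and how soon. These questions are hard in a Multiagent System, since each learner keeps changing the problem that the others face. Banerjee and Peng (2004) proposed ReDVaLeR, a Multiagent Learning (MAL) algorithm with three guarantees: (i) it learns a best response to stationary opponents, (ii) it obeys a regret bound at all times, and (iii) with a suitable learning rate it converges to a Nash equilibrium in self-play. The third is their central result and takes up most of their analysis.

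Our aim is a simpler proof of (iii). It rests on one observation: *an action whose probability exceeds its equilibrium value has never been reinforced*. All such actions have therefore shrunk by one common factor, and it is enough to show that this factor decays. Guarantees (i) and (ii) follow in a few lines from the same formula, so we include them.

The next section fixes notation, and the one after it reviews earlier work. We then describe the algorithm, give the analysis together with the counterexample that forces the correction, and close with a summary.

## Multiagent Reinforcement Learning

We consider $n$ agents that repeatedly play one matrix game.

**Definition 1** A *non-negative matrix game* gives each agent $i$ a finite action set $A_i$ and a payoff $R_i(a)\ge0$ for every joint action $a=(a_1,\dots,a_n)$.

A *policy* $\pi_i$ is a probability distribution on $A_i$. It is *fully mixed* if all its entries are positive. With $\pi_{-i}$ denoting the opponents' policies, the expected payoff of agent $i$ is

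$$V_i(\pi_i,\pi_{-i})=\sum_a R_i(a)\prod_{h=1}^n\pi_h(a_h).$$

We write $V_i(j,\pi_{-i})$ when agent $i$ plays action $j$ with certainty.

**Definition 2** A *best response* to $\pi_{-i}$ is a policy maximizing $V_i(\cdot,\pi_{-i})$. A profile $\pi^*$ is a *Nash equilibrium* (NE) if every $\pi_i^*$ is a best response to $\pi_{-i}^*$. The *equilibrium payoff* of agent $i$ is $v_i=V_i(\pi_i^*,\pi_{-i}^*)$.

At an NE we thus have $V_i(j,\pi_{-i}^*)\le v_i$ for all $j$, with equality whenever $\pi_i^*(j)>0$.

## Related Work

Two lines of research meet in ReDVaLeR. The first seeks convergence of policies. Gradient ascent can cycle in self-play (Singh, Kearns, & Mansour 2000). The variable learning rate of WoLF-IGA removes the cycling in $2\times2$ games (Bowling & Veloso 2002), and AWESOME converges in larger games by using a precomputed equilibrium (Conitzer & Sandholm 2003).

The second line bounds regret by means of multiplicative weights (Littlestone & Warmuth 1994; Freund & Schapire 1999). In continuous time these methods become the Replicator Dynamics (Rustichini 1999; Sorin 2009; Mertikopoulos & Sandholm 2016). Lemma 1 below is this well-known correspondence. Our proofs of Theorems 1 and 2 are its standard consequences, and we claim no novelty for them.

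The closest work is the proof of Banerjee and Peng (2004). They differentiate the sum $S$ of the Kullback–Leibler divergences between the agents' equilibrium and current policies. They compare the result with the corresponding derivative under the plain Replicator Dynamics, distinguish two cases by its sign, and use a dominance argument to obtain $dS/dt<0$. A further argument would be needed to reach $S\to0$, and we shall see that this conclusion can fail. Their later algorithm RV$_{\sigma(t)}$ combines no-regret with convergence in a smaller class of games (Banerjee & Peng 2006; 2007). We know those two papers only through their abstracts, so our comparison is with the 2004 proof. We are not aware of an earlier proof that avoids the divergence or gives a rate.

### Performance Bounded Multiagent Learning

We keep the setting of Banerjee and Peng:

1. Payoffs are non-negative.
2. Each agent observes the current expected payoff of each of its actions. Its step size is infinitesimal, so time is continuous.
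3. Each agent is given its portion $\pi_i^*$ of an NE. In self-play all portions come from the same NE.

We call $\pi_i^*(j)$ the *target* of action $j$. The action is *above target* at time $t$ if $\pi_i^t(j)>\pi_i^*(j)$, and *below target* if $\pi_i^t(j)<\pi_i^*(j)$.

### The ReDVaLeR Algorithm

Abbreviate $V_i(j,\pi_{-i}^t)$ to $V_i^j$. The algorithm starts from the uniform policy and follows

$$\frac{d}{dt}\pi_i^t(j)=\pi_i^t(j)\left[l_i^t(j)V_i^j-G_i^t\right],\qquad G_i^t=\sum_k l_i^t(k)\,\pi_i^t(k)\,V_i^k. \tag{1}$$

Against stationary opponents all learning rates $l_i^t(j)$ equal 1. Against other opponents they are

$$l_i^t(j)=\begin{cases}1+\sigma&\text{if $j$ is below target,}\\ 1-\sigma&\text{if $j$ is above target,}\end{cases} \tag{2}$$

where $0<\sigma\le1$ is a constant. As in the original proof, rule (2) is in force throughout self-play. Note that $G_i^t\ge0$.

The original rule gives the rate $1-\sigma$ to an action exactly on target. We allow any rate in $[1-\sigma,1+\sigma]$ there. This covers the original rule, and also the sliding solutions customary for discontinuous equations (Filippov 1988; Cortés 2008). Our results hold for *every* absolutely continuous path of policies that satisfies (1) almost everywhere with measurable rates of this kind.

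### Analysis of ReDVaLeR

Define the *shrinkage factor* of agent $i$ by

$$u_i^T=\exp\left(-\int_0^T G_i^t\,dt\right).$$

**Lemma 1** *For every action $j$ and time $T$,*

$$\pi_i^T(j)=\pi_i^0(j)\,u_i^T\exp\left(\int_0^T l_i^t(j)V_i^j\,dt\right).$$

**Proof:** Along a given path, (1) has the form $\dot x=b(t)x$ with $b$ bounded, so $x(T)=x(0)\exp\int_0^Tb$. ■

We begin with stationary opponents.

**Theorem 1** *Against stationary opponents, $\pi_i^t$ converges to a best response.*

**Proof:** The rates are 1 and each $V_i^j$ is constant. By Lemma 1, $\pi_i^t(j)$ is proportional to $e^{tV_i^j}$. So $\pi_i^t$ tends to the uniform distribution on the actions of highest payoff. ■

Next comes the performance bound.

**Theorem 2** *Against any measurable play of the opponents, and for every $T$,*

$$\int_0^T V_i(\pi_i^t,\pi_{-i}^t)\,dt\ \ge\ \frac{1-\sigma}{1+\sigma}\max_{\pi_i}\int_0^T V_i(\pi_i,\pi_{-i}^t)\,dt-\frac{\log|A_i|}{1+\sigma}.$$

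**Proof:** Take logarithms in Lemma 1. Since $\pi_i^T(j)\le1$ and $\pi_i^0(j)=1/|A_i|$,

$$\int_0^T l_i^t(j)V_i^j\,dt\le\log|A_i|+\int_0^TG_i^t\,dt.$$

Now use $l_i^t(j)V_i^j\ge(1-\sigma)V_i^j$ and $G_i^t\le(1+\sigma)V_i(\pi_i^t,\pi_{-i}^t)$. The claim follows because the maximum over $\pi_i$ is attained at a single action $j$. ■

We now turn to the main theorem, which we prove from any fully mixed start. Let $p_i$ be the smallest positive entry of $\pi_i^*$. Let $\mu=\prod_h\min_k\pi_h^0(k)$ be the smallest initial probability of a joint action. For the uniform start, $\mu=1/\prod_h|A_h|$.

**Theorem 3** *In a non-negative game of any size, let all $n$ agents follow ReDVaLeR with $\sigma=1$ and with their portions of the same NE $\pi^*$. Then for every agent $i$ and time $T$,*

$$\|\pi_i^T-\pi_i^*\|_1\le2e^{-c_iT},\qquad c_i=2\mu\,p_i\,v_i .$$

*In particular, every agent with a nonzero equilibrium payoff converges to its portion of the NE.*

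**Proof:** While an action is above target its rate is 0, so by (1) its probability cannot increase. Hence *an action that is above target at some time was above target at all earlier times*. Otherwise its probability would have had to increase after the last moment at which it was not above target. The integral in Lemma 1 is therefore zero for such an action, and it is non-negative for every action. Thus, for all $k$ and $t$,

$$\pi_i^0(k)\,u_i^t\ \le\ \pi_i^t(k)\ \le\ \max\{\pi_i^*(k),\ \pi_i^0(k)\,u_i^t\}. \tag{3}$$

Fix an action $j$. Applying the upper bound to each $k\ne j$, and then the lower bound to $j$, gives

$$\pi_i^*(j)-\pi_i^t(j)=\sum_{k\ne j}\bigl(\pi_i^t(k)-\pi_i^*(k)\bigr)\le\bigl(1-\pi_i^0(j)\bigr)u_i^t\le\frac{\pi_i^t(j)}{\pi_i^0(j)}-\pi_i^t(j).$$

So $\pi_i^t(j)\ge\pi_i^0(j)\pi_i^*(j)$ for all agents and actions, and every joint action keeps at least $\mu$ times its equilibrium probability. Since payoffs are non-negative,

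$$\pi_i^t(j)\,V_i^j\ \ge\ \mu\,\pi_i^*(j)\,V_i(j,\pi_{-i}^*)\ =\ \mu\,\pi_i^*(j)\,v_i. \tag{4}$$

We may assume $\pi_i^T\ne\pi_i^*$. Then some action is above target at time $T$, and so throughout $[0,T]$. Consequently, at each $t\le T$ some action $j$ is below target. It has rate 2 and $\pi_i^*(j)\ge p_i$, so (4) gives $G_i^t\ge c_i$. By (3),

$$\|\pi_i^T-\pi_i^*\|_1=2\sum_k\max\{\pi_i^T(k)-\pi_i^*(k),\,0\}\le2u_i^T\le2e^{-c_iT}.\qquad ■$$

The proof also gives stability. No action's excess over its target ever increases, so neither does $\|\pi_i^t-\pi_i^*\|_1$. Moreover, if $\pi_i^*$ is fully mixed and $v_i>0$, convergence takes finite time. Indeed, an action above target at time $T$ forces $p_i<u_i^T\le e^{-c_iT}$.

Banerjee and Peng state convergence without the condition $v_i>0$. That condition is automatic when all payoffs are positive. The game in Table 1 shows that without it the statement is false.

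Table 1: A non-negative game in which self-play converges to a profile that is not an NE. Each cell lists the Row agent's payoff first.

| Actions | A | B |
|---|---|---|
| **A** | (0,1) | (1,1) |
| **B** | (0,1) | (2,2) |

Give both agents the NE (A, A), with $\sigma=1$ and the uniform start. Let $x$ and $y$ be the probabilities with which Row and Column play B. Equation (1) becomes

$$\dot x=-2x(1-x)\,y,\qquad\dot y=-2y(1-y),\qquad x(0)=y(0)=\tfrac12 .$$

Its unique solution is

$$y=\frac1{1+e^{2t}},\qquad x=\frac1{3-2y}.$$

Hence $(x,y)\to(\frac13,0)$. In the limit Column earns 1 from A but would earn $\frac43$ from B, so the limit is not an NE at all.

Both policies are always moving and no action is ever on target, so the example does not depend on the conventions for stationary opponents or ties. No action has identically zero payoffs either. The example also locates the gap in the original argument: $S=-\log(1-x)-\log(1-y)$ decreases strictly, but its limit is $\log\frac32$.

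The same failure occurs in a whole class of games.

**Proposition 1** *In the setting of Theorem 3, suppose that $i$ is the only agent with zero equilibrium payoff, and that $\pi_i^*$ is not fully mixed. Then $\pi_i^t$ does not converge to $\pi_i^*$.*

**Proof:** For every $j$ we have $0\le V_i(j,\pi_{-i}^*)\le v_i=0$. The opponents converge exponentially fast by Theorem 3, and $V_i(j,\cdot)$ is Lipschitz. So $G_i^t\le2\max_jV_i^j$ is integrable on $[0,\infty)$, and $\inf_tu_i^t>0$. By (3), every entry of $\pi_i^t$ stays bounded away from zero, whereas $\pi_i^*$ has a zero entry. ■

Banerjee and Peng already let an agent shift its payoffs by a constant to make them non-negative. Shifting a little further removes the exception, and requires no knowledge of the payoff matrix.

**Corollary 1** *In the setting of Theorem 3, let each agent use $V_i^j+1$ in place of $V_i^j$ in (1). Then, for every non-negative game and every NE $\pi^*$ of it, the policies converge to $\pi^*$ exponentially fast.*

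**Proof:** The agents are running ReDVaLeR in the game with payoffs $R_i+1$. This game has the same equilibria, and its equilibrium payoffs are at least 1. Apply Theorem 3. ■

## Summary

We have derived the three guarantees of ReDVaLeR from one integrated form of its update rule. In self-play, the actions above target all shrink by a common factor. This keeps the equilibrium actions in use, and their payoffs in turn drive the factor down exponentially. The argument covers any number of agents and actions, any equilibrium and any fully mixed start. It gives convergence for all agents except those with zero equilibrium payoff, for whom the original claim is false in general, and a payoff shift restores convergence for them too. As in the original paper, the analysis is in continuous time, and convergence uses $\sigma=1$ while small regret calls for $\sigma$ near 0.
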